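# The Best Graph for Graph Laplacian Regularizer: Paths, Planarity, and a Sharp Fifth-Root Scaling Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the bias-variance tradeoff of the graph Laplacian regularizer when the whole weighted graph is optimized for the ground-truth signal. For one signal, every stationary point of the mean squared error is a path through all nodes, and every global minimizer visits the nodes in sorted order. For two signals, every stationary point is a planar graph. At a fixed signal-to-noise ratio, the worst-case error of the best graph on $n$ nodes has order $n^{1/5}(\log n)^{4/5}$, and the leading constant is determined exactly. The constant comes from a sharp inequality between the variance on a weighted path and its total resistance. Consequences are given for multiple-sampled, band-limited, and random graph signals.

**Index Terms**—graph learning, graph signal processing, oracle risk, planar graphs, scaling law

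## I. Introduction

The graph Laplacian regularizer (GLR) is a standard tool for denoising data on the nodes of a graph. For a given graph, Chen and Liu [1] analyzed how the regularization parameter should scale with the signal-to-noise ratio (SNR). Minimax rates are known on grids and neighborhood graphs [2], [3]. In many applications the graph is also a design choice. It is commonly selected by a surrogate criterion, such as signal smoothness [4], [5], local reconstruction error [6], [7], or closeness to an ideal metric in a continuum model [8]. Oracle weights have served as benchmarks for kernel smoothers [9].

This paper asks which graph minimizes the mean squared error (MSE) itself, and how small that minimum is. We identify the optimal topology for a single signal, prove planarity for two signals, and derive the worst-case scaling law with its exact constant. The optimal graph is an oracle, as is the optimal parameter in [1]. Its error is a lower bound for every method that builds the graph from information independent of the noise. All proofs are collected in the appendices.

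The closest structural results concern a convex surrogate, the minimization of $\|LX\|_F^2$ under degree constraints, where $L$ is the Laplacian and $X$ is the data matrix. Daitch, Kelner and Spielman [6] showed that some minimizer is planar for two-dimensional data. For one-dimensional data, some minimizer joins only consecutive points [7, Lemma 2.1]. We borrow their idea of removing crossings by reweighting. Applied to the filtered signals, it constrains every stationary point of the nonconvex MSE. Those works do not address estimation error.

A graph on $n\ge2$ nodes is specified by symmetric weights $W_{ij}\ge0$ with $W_{ii}=0$. Its edges are the pairs of positive weight, and it need not be connected. Its Laplacian $L=\operatorname{diag}(W\mathbf 1)-W$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_n$ and satisfies
$$x^TLx=\sum_{i<j}W_{ij}(x_i-x_j)^2. \tag{1}$$
A symmetric matrix is a Laplacian exactly when it annihilates $\mathbf 1$ and has nonpositive off-diagonal entries. Logarithms are natural, $e_i$ is the $i$-th unit vector, and $a\sim b$ means $a/b\to1$.

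## II. Optimal Graph Analysis

Suppose we observe $y=x^*+\xi$, where the noise $\xi$ has mean zero and covariance $\sigma^2I$, with $\sigma>0$. The GLR estimate minimizes $\|y-x\|^2+x^TLx$ and equals $Hy$, where $H=(I+L)^{-1}$. The regularization parameter is absorbed into $W$. More generally, let the $k$ columns of $X\in\mathbb R^{n\times k}$ be signals that are observed in this way and denoised on a common graph. The total error is
$$\operatorname{MSE}(W)=\|(I-H)X\|_F^2+k\sigma^2\operatorname{tr}H^2, \tag{2}$$
the sum of the squared bias and the variance.

Write $\operatorname{MSE}^*(X)$ for the infimum of (2) over all graphs. A graph is *optimal* if it attains this infimum. It is *stationary* if no direction that keeps the weights nonnegative has a negative directional derivative. Every local minimizer is stationary.

For one nonconstant signal, let $\overline{x^*}$ be $x^*$ minus its mean. The SNR parameter $\theta$ of [1] and the total SNR $S$ are given by
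$$S=\frac{\|\overline{x^*}\|^2}{\sigma^2}=\frac{n-1}{\theta^2}.$$
With $h_i=1/(1+\lambda_i)$, the upper bound MSE-UB of [1, Corollary 1] is
$$\sigma^2\left[1+(1-h_n)^2S+(n-1)h_2^2\right].$$
Since $h_n\le h_2$, its minimum over all graphs is
$$\sigma^2\Big(1+\frac{n-1}{1+\theta^2}\Big). \tag{3}$$
This is attained by the complete graph with weights $\theta^2/n$, on which the bound is exact. The next two theorems show that the MSE itself selects very different graphs.

**Theorem 1 (no crossings).**

*(a) Let $W$ be stationary, and place node $i$ at the $i$-th row of $HX$. Then any two disjoint cliques have disjoint convex hulls, where single nodes count as cliques. In particular, the graph has no clique on $k+2$ nodes, and for $k=2$ this placement is a planar straight-line drawing.*

*(b) If the rows of $X$ are distinct, an optimal graph exists.*

*Proof:* See Appendix A.

Theorem 1 holds at every noise level. For two signals and $n\ge3$, a stationary graph has at most $3n-6$ edges, although (2) contains no sparsity penalty. Repeated rows can be handled by approximation, because $\sqrt{\operatorname{MSE}(W)}$ is 1-Lipschitz in $X$ for every $W$. For example, when $k=2$ the infimum over planar graphs equals $\operatorname{MSE}^*(X)$ for every $X$.

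**Theorem 2 (sorted path).** *Let $k=1$. Every stationary graph is a path through all $n$ nodes. Along every optimal path, the entries of $x^*$ are monotone. Hence, if $x_1^*<\dots<x_n^*$, an optimal graph exists, and the edges of every optimal graph are exactly $(1,2),(2,3),\dots,(n-1,n)$.*

*Proof:* See Appendix B.

Thus, for a signal with distinct entries, the noise level affects the optimal weights but not the optimal topology. To evaluate the resulting error, we need to control the variance on a path with arbitrarily irregular weights.

**Theorem 3 (variance-resistance inequality).** *For a path on $m$ nodes with positive weights $w_i$ and total resistance $\rho=\sum_{i=1}^{m-1}1/w_i$,*
$$\operatorname{tr}(I+L)^{-2}\le1+c_*\sqrt{m\rho},\qquad c_*=\sqrt{2/27}. \tag{4}$$
*No smaller constant is valid.*

*Proof:* See Appendix C.

Long paths with all weights equal to $1/2$ are asymptotically extremal in (4). The proof combines the Thouless formula [10] with a sum rule, in the spirit of those for Jacobi matrices and strings [11], [12].

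Let $M(n,\theta)$ be the supremum of $\operatorname{MSE}^*(x^*)$ over all $x^*\in\mathbb R^n$ with SNR parameter $\theta$.

**Theorem 4 (scaling law).** *Let $\ell=\log(n/S^{1/5})$. If $\ell\to\infty$ and $S/\ell\to\infty$, then*
$$M(n,\theta)\sim\frac56\Big(\frac{S\ell^4}{6}\Big)^{1/5}\sigma^2. \tag{5}$$
*In particular, for fixed $\theta$ and $n\to\infty$,*
$$M(n,\theta)\sim\Big(\frac{20}{729}\cdot\frac{n\,(\log n)^4}{\theta^2}\Big)^{1/5}\sigma^2.$$

*Proof:* See Appendices D and E.

Theorem 4 replaces the linear growth in (3) by a fifth root, up to the logarithm, with no smoothness assumption on the signal. The upper bound is achieved by an explicit sorted path. Away from its two ends, the weights are proportional to
$$\frac{\sqrt{\min(i,n-i)}}{x^*_{i+1}-x^*_i}.$$
The lower bound is attained by a staircase signal with geometrically growing steps.

For comparison, the orthogonal projection onto the span of $\mathbf 1$ and $x^*$ has MSE $2\sigma^2$, and it is a limit of filters $(I+L)^{-1}$ with signed weights. The growth in (5) is therefore the price of requiring nonnegative weights.

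## III. Applications to Multiple-Sampled, Band-Limited, and Random Graph Signals

We now return to the three signal models of [1], with the graph treated as a variable.

**Corollary 1 (multiple-sampled graph signals).** *Fix $\theta$ and $T$, and apply GLR to the average of $T$ i.i.d. observations. As $n\to\infty$, the worst-case error of the best graph is $(1+o(1))\,T^{-4/5}M(n,\theta)$.*

*Proof:* See Appendix F.

Averaging reduces the variance on a fixed graph by the factor $1/T$. After the graph is reoptimized, the worst-case total error falls by the factor $T^{-4/5}$.

For band-limited signals, let $v_1,\dots,v_n$ be Laplacian eigenvectors of a graph $\mathcal G_0$, with $v_1$ constant. Let $x^*=\sum_{j\in\mathcal A}\omega_jv_j$, where the coefficients have finite second moments and are independent of the noise.

**Corollary 2 (band-limited graph signals).** *Let $k=|\mathcal A\setminus\{1\}|\ge1$. Every stationary graph of the MSE averaged over the coefficients has no clique on $k+2$ nodes. It is a path if $k=1$ and is planar if $k=2$.*

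*Proof:* See Appendix F.

Consequently, if $\mathcal G_0$ is nonplanar and $k\le2$, the graph that generates the signals is not even locally optimal for denoising them, whatever positive regularization parameter is used.

**Corollary 3 (random graph signals).** *Let the entries of $x^*$ be i.i.d. $\mathcal N(\mu,s^2)$, independent of the noise, and fix $\theta=\sigma/s$. If the graph is chosen before $x^*$ is drawn, the least expected MSE is (3). In contrast, there are absolute constants $c,C>0$ such that, almost surely for all large $n$,*
$$c\,(n/\theta^2)^{1/5}\le\operatorname{MSE}^*(x^*)/\sigma^2\le C\,(n/\theta^2)^{1/5}.$$

*Proof:* See Appendix G.

A typical Gaussian signal thus has the same exponent $1/5$ as the worst signal, without the logarithmic factor.

## IV. Performance Evaluation

We illustrate the results on an exactly solvable example, without simulation. Let $x_i^*$ be an affine function of $i$, and take the path with weights $t\,i(n-i)$. Its Laplacian maps a polynomial of degree $j$ in $i$ to one of degree at most $j$, multiplying the leading coefficient by $tj(j+1)$. These numbers, for $0\le j<n$, are therefore its eigenvalues, and $\overline{x^*}$ is an eigenvector with eigenvalue $2t$. Hence
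$$\frac{\operatorname{MSE}}{\sigma^2}=S\Big(\frac{2t}{1+2t}\Big)^2+\sum_{j=0}^{n-1}\frac1{(1+tj(j+1))^2}\le4St^2+1+\frac{\pi}{4\sqrt t}.$$

For $n=10^6$, $\theta=1$ and $t=10^{-3}$, the MSE is below $30\sigma^2$. The graph that minimizes MSE-UB has error above $5\times10^5\sigma^2$. At the same $n$ and $\theta$, the leading term of the worst-case law (5) is about $63\sigma^2$.

## V. Conclusion

This paper establishes two properties of the best graph for GLR. First, the MSE alone forces a sorted path for one signal and a planar graph for two. Second, the worst-case error of the best graph follows a fifth-root law, whose exact constant is set by a sharp variance-resistance inequality. We have not shown that the optimal weights are unique. Unequal noise variances, and graphs built from the noisy observation itself, also remain open.

## References

[1] P.-Y. Chen and S. Liu, "Bias-variance tradeoff of graph Laplacian regularizer," arXiv:1706.00544, 2017.

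[2] V. Sadhanala, Y.-X. Wang, and R. J. Tibshirani, "Total variation classes beyond 1d: Minimax rates, and the limitations of linear smoothers," *NIPS*, 2016.

[3] A. Green, S. Balakrishnan, and R. J. Tibshirani, "Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs," arXiv:2106.01529, 2021.

[4] V. Kalofolias, "How to learn a graph from smooth signals," *AISTATS*, 2016.

[5] S. P. Chepuri, S. Liu, G. Leus, and A. O. Hero, "Learning sparse graphs under smoothness prior," *ICASSP*, 2017.

[6] S. I. Daitch, J. A. Kelner, and D. A. Spielman, "Fitting a graph to vector data," *ICML*, 2009.

[7] S.-W. Cheng, O. Cheong, T. Lee, and Z. Ren, "Fitting a graph to one-dimensional data," arXiv:1809.02948.

[8] J. Pang and G. Cheung, "Graph Laplacian regularization for image denoising: Analysis in the continuous domain," arXiv:1604.07948, 2016.

[9] E. Arias-Castro, J. Salmon, and R. Willett, "Oracle inequalities and minimax rates for non-local means and related adaptive kernel-based methods," arXiv:1112.4434, 2011.

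[10] D. J. Thouless, "A relation between the density of states and range of localization for one dimensional random systems," *J. Phys. C*, vol. 5, 1972.

[11] R. Killip and B. Simon, "Sum rules for Jacobi matrices and their applications to spectral theory," *Ann. of Math.*, vol. 158, 2003.

[12] J. Eckhardt and A. Kostenko, "Trace formulas and inverse spectral theory for generalized indefinite strings," arXiv:2311.01189, 2023.

[13] J. Sun, S. Boyd, L. Xiao, and P. Diaconis, "The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem," *SIAM Review*, vol. 48, 2006.

# Supplementary Material

We write $x=x^*$. By Weyl's monotonicity theorem, increasing edge weights cannot increase $\operatorname{tr}H^2$. In Appendices B, D, E and G we rescale so that $\sigma=1$.

## Appendix A: Proof of Theorem 1

**(a)** Let $U=HX$, and suppose the convex hulls of two disjoint cliques meet. Subtracting the two vectors of convex coefficients gives $v\ne0$ with $\mathbf 1^Tv=0$ and $U^Tv=0$.

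For $i\ne j$, the product $v_iv_j$ is positive only when $i$ and $j$ lie in the same one of the two cliques, and then $W_{ij}>0$. Hence $L+tvv^T$ is a Laplacian for small $t\ge0$. Since $(I+L+tvv^T)U=X$, the bias does not depend on $t$. The derivative of $\operatorname{tr}(I+L+tvv^T)^{-2}$ at $t=0$ is $-2v^TH^3v<0$. This contradicts stationarity.

By Radon's theorem, any $k+2$ points of $\mathbb R^k$ can be split into two sets with intersecting convex hulls. This excludes cliques on $k+2$ nodes. Applied to nodes and edges, the statement just proved says that the points are distinct, no edge passes through a third node, and disjoint edges do not meet. For $k=2$ this is a planar drawing.

**(b)** Take a minimizing sequence $W^{(s)}$ along which every weight converges in $[0,\infty]$. Suppose some limit is infinite. Partition the nodes into classes, namely the components of the graph of infinite limits. Let $P$ be the orthogonal projection onto vectors that are constant on each class, and let $\Pi=I-P$. Some class has at least two nodes and the rows of $X$ are distinct, so $\Pi X\ne0$.

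The Laplacian of the edges between classes converges to a Laplacian $L_0$. The Laplacian of the edges within classes vanishes on the range of $P$, and its least eigenvalue on the range of $\Pi$ tends to infinity. Block inversion gives
$$H^{(s)}\to H_\infty=P(I+PL_0P)^{-1}P.$$

For large $\Lambda$, the matrix $PL_0P+\Lambda\Pi$ is a Laplacian. Indeed, its entries between classes are averages of nonpositive numbers, and its off-diagonal entries within a class $A$ equal $-\Lambda/|A|+O(1)$. Its filter is $H_\infty+t\Pi$, where $t=1/(1+\Lambda)$. Its error is therefore
$$\operatorname{MSE}^*(X)-(2t-t^2)\|\Pi X\|_F^2+k\sigma^2t^2\operatorname{tr}\Pi.$$
For small $t>0$ this is below the infimum, a contradiction. All limits are thus finite, and the limiting graph is optimal. ∎

## Appendix B: Proof of Theorem 2

Let $W$ be stationary and $u=Hx$. By Theorem 1 we may label the nodes so that $u_1<\dots<u_n$, and only consecutive nodes can be adjacent.

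Put $z=H(I-H)x=LH^2x$ and $d_i=e_{i+1}-e_i$. Stationarity gives
$$0\le\frac12\frac{\partial\operatorname{MSE}}{\partial W_{i,i+1}}=(u_{i+1}-u_i)(z_{i+1}-z_i)-d_i^TH^3d_i,$$
so $z$ is strictly increasing. If $W_{l,l+1}=0$ for some $l$, then $z$, which lies in the range of $L$, sums to zero on both $\{1,\dots,l\}$ and its complement. This is impossible for a strictly increasing vector. The graph is therefore a path through all nodes.

Summing the first $l$ coordinates of $(I+L)u=x$ yields
$$W_{l,l+1}=\frac{\sum_{i\le l}(u_i-x_i)}{u_{l+1}-u_l}.$$
Let $x^\uparrow$ be the nondecreasing rearrangement of $x$, and define path weights $W'$ by the same formula with $x^\uparrow$ in place of $x$. The partial sums of $x^\uparrow$ are at most those of $x$. Hence $W'\ge W$, and the variance does not increase. Also, $\sum_iu_i=\sum_ix_i^\uparrow$, so $(I+L')u=x^\uparrow$.

If $x\ne x^\uparrow$, the rearrangement inequality gives $\|x^\uparrow-u\|<\|x-u\|$, because $u$ is strictly increasing. Relabeling the nodes of $W'$ then produces a graph with strictly smaller MSE for $x$. Thus $x=x^\uparrow$ whenever $W$ is optimal. Existence for distinct entries is Theorem 1(b). ∎

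## Appendix C: Proof of Theorem 3

The case $m=1$ is trivial, so let $m\ge2$.

**Step 1: closing the path.** Fix an auxiliary weight $w_m>0$. For $0\le t\le\pi$, set
$$L_t=L+w_m(e_m-e^{\mathrm it}e_1)(e_m-e^{\mathrm it}e_1)^*.$$
Let $\nu$ be the eigenvalue counting measure of $L_t$, averaged uniformly over $t$. It has compact support in $[0,\infty)$. Rank-one interlacing gives $\lambda_j(L_t)\le\lambda_{j+1}(L)$ for $j<m$, so
$$\operatorname{tr}(I+L)^{-2}\le1+\int(1+\mu)^{-2}\,d\nu(\mu). \tag{S1}$$

The $(1,m)$ entry of the adjugate of $\lambda I+L$ is $w_1\cdots w_{m-1}$. By the rank-one determinant formula,
$$\det(\lambda I+L_t)=\omega\,(\Delta(\lambda)-2\cos t),\qquad\omega=w_1\cdots w_m,$$
for a real polynomial $\Delta$ independent of $t$. A given number is thus an eigenvalue for at most one $t\in[0,\pi]$, so $\nu$ has no atoms. Since $L_0$ is the Laplacian of a cycle, the matrix-tree theorem gives
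$$\Delta(\lambda)=2+c^2\lambda+O(\lambda^2),\qquad c=\sqrt{m(\rho+1/w_m)}.$$

**Step 2: the logarithmic potential.** On $\mathbb C\setminus(-\infty,0]$, using principal branches, define
$$\Phi(\lambda)=\int\log(\lambda+\mu)\,d\nu(\mu)-\log\omega.$$
Write $\Delta(\lambda)=\zeta+\zeta^{-1}$ with $|\zeta|\ge1$. Jensen's formula gives
$$\operatorname{Re}\Phi(\lambda)=\frac1\pi\int_0^\pi\log|\Delta(\lambda)-2\cos t|\,dt=\log|\zeta|\ge0.$$
This function is continuous on all of $\mathbb C$. Because $\nu$ has no atoms, $\operatorname{Im}\Phi$ also extends continuously to the upper side of the cut. We may therefore write
$$\Phi(-\mu+\mathrm i0)=\gamma(\mu)+\mathrm i\pi\nu([0,\mu]),\qquad\gamma(\mu)\ge0.$$

For small $\lambda>0$ we have $\Phi(\lambda)=2\operatorname{arcsinh}\big(\tfrac12\sqrt{\Delta(\lambda)-2}\big)$. This is $\sqrt\lambda$ times a function analytic at $0$. By the identity theorem, $\Phi(\lambda)=c\sqrt\lambda\,(1+O(\lambda))$ throughout a slit neighborhood of $0$.

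**Step 3: the sum rule.** Define
$$K(\lambda)=\frac{(\lambda+2)^{3/2}}{\lambda^{1/2}(\lambda-1)^2},\qquad\kappa(\mu)=\frac{|2-\mu|^{3/2}}{\mu^{1/2}(1+\mu)^2}.$$
We integrate $\Phi K'$ around a keyhole contour avoiding $(-\infty,0]$. The contributions are as follows.

- The derivative of $(\lambda+2)^{3/2}\lambda^{-1/2}$ vanishes at $1$. Hence $K-\sqrt{27}(\lambda-1)^{-2}$ is analytic there, and the residue of $\Phi K'$ at its only pole is $-\sqrt{27}\,\Phi''(1)=\sqrt{27}\int(1+\mu)^{-2}d\nu$.
- At infinity, $\Phi K'=O(|\lambda|^{-2}\log|\lambda|)$, so the large circle contributes nothing in the limit.
- At zero, $\Phi K'=-\sqrt2\,c/\lambda+O(1)$. After division by $2\pi\mathrm i$, the small clockwise circle contributes $\sqrt2\,c$.
- On the upper side of the cut, $K'(-\mu+\mathrm i0)$ equals $\mathrm i\kappa'(\mu)$ for $0<\mu<2$ and $\kappa'(\mu)$ for $\mu>2$. The values of $\Phi K'$ on the lower side are the complex conjugates of those on the upper side.

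The residue theorem now gives
$$\sqrt{27}\int\frac{d\nu(\mu)}{(1+\mu)^2}=\sqrt2\,c+\frac1\pi\int_0^2\gamma(\mu)\kappa'(\mu)\,d\mu+\int_2^\infty\nu([0,\mu])\,\kappa'(\mu)\,d\mu.$$
The first integral on the right is nonpositive, because $\kappa$ decreases on $(0,2)$. The second equals $-\int_2^\infty\kappa\,d\nu\le0$, because $\kappa(2)=\kappa(\infty)=0$. Combining this with (S1) and letting $w_m\to\infty$ proves (4).

**Step 4: sharpness.** Put $I_p=\frac1\pi\int_0^\pi(2-\cos t)^{-p}dt$. Differentiating the identity $\frac1\pi\int_0^\pi(a-\cos t)^{-1}dt=(a^2-1)^{-1/2}$ at $a=2$ gives
$$I_2=\frac2{\sqrt{27}},\qquad I_3=\frac3{2\sqrt{27}}. \tag{S2}$$
The path with all weights $1/2$ has $\rho=2(m-1)$ and eigenvalues $1-\cos(\pi j/m)$ for $0\le j<m$. Both sides of (4) are then asymptotic to $2m/\sqrt{27}$. ∎

## Appendix D: Upper Bound in Theorem 4

**Lemma 1.** *Let $x_1<\dots<x_n$ and $g_i=x_{i+1}-x_i$. Let $f_0=f_n=0$ and $f_1,\dots,f_{n-1}>0$, and put $E=\sum_{i=1}^n(f_i-f_{i-1})^2$. For every partition of the nodes into intervals $J$, the path with weights $f_i/g_i$ satisfies*
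$$\operatorname{MSE}\le E+\sum_J\Big(1+c_*\sqrt{|J|\rho_J}\Big),\qquad\rho_J=\sum_{i:\ i,i+1\in J}\frac{g_i}{f_i}.$$
*Moreover, $\sum_if_ig_i\le\sqrt{SE}$.*

*Proof.* We have $(Lx)_i=f_{i-1}-f_i$, so $\|Lx\|^2=E$. The squared bias is $\|HLx\|^2\le E$. To bound the variance, delete the edges between intervals and apply Theorem 3 to each interval. Finally, $\sum_if_ig_i=\overline x^{\,T}Lx\le\sqrt{SE}$. ∎

Set
$$b=\frac16\Big(\frac{S\ell^4}6\Big)^{1/5},$$
so that (5) reads $M\sim5b$. By the continuity noted after Theorem 1, it suffices to give a uniform bound for signals with distinct entries, which we sort.

Let $r=\lceil(S/\ell)^{1/5}\rceil$. Then $r\to\infty$, $\log(n/r)\sim\ell$, and $b$ has the order of $r\ell$. Choose
$$f_i=t\,\varphi(\min(i,n-i)),\qquad\varphi(z)=\min(z/\sqrt r,\sqrt z),\qquad t^2=2b/\ell.$$
The Cauchy–Schwarz inequality on unit intervals gives
$$E\le2t^2\int_0^{n/2}\varphi'(z)^2dz=2t^2\Big(1+\frac14\log\frac n{2r}\Big)=(1+o(1))\,b.$$

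Let $\eta=r^{-1/2}$. Make each of the first $r$ nodes a singleton. Group the other nodes $i\le n/2$ into intervals $(d,(1+\eta)d]$, where $d=r(1+\eta)^j$ and $j\ge0$. Partition the right half by reflection, and make the middle node a singleton if $n$ is odd.

There are at most $(2+o(1))\ell/\eta$ geometric intervals. One with parameter $d=d_J$ has $|J|\le(\eta+1/r)d_J$, and $f_i^2\ge t^2d_J$ on its edges. Therefore
$$\sum_J\frac{|J|}{d_J}\le(2+o(1))\ell,\qquad\rho_J\le\frac1{t^2d_J}\sum_{i,i+1\in J}f_ig_i.$$
By Cauchy–Schwarz and the last assertion of Lemma 1,
$$\sum_J\sqrt{|J|\rho_J}\le\frac{\sqrt{(2+o(1))\ell}}{t}\,(SE)^{1/4}\le(1+o(1))\,\ell\,(S/b)^{1/4}.$$

The total number of intervals is $O(r+\ell\sqrt r)=o(b)$. Since $S\ell^4=6^6b^5$ and $c_*^4=4/729$, we have $c_*\ell(S/b)^{1/4}=4b$. Lemma 1 gives $\operatorname{MSE}\le(5+o(1))b$, uniformly in $x$. ∎

## Appendix E: Lower Bound in Theorem 4

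The next lemma bounds the error of all graphs at once through a Euclidean embedding of the signal values. Embeddings play a similar dual role in the optimization of the spectral gap [13].

**Lemma 2.** *Let $0<\tau<1/4$. Suppose the rows of $Y\in\mathbb R^{n\times d}$ satisfy $\|Y_i-Y_j\|^2\le\tau(x_i-x_j)^2$ for all $i,j$, and that $Y^TY\succeq P\succ0$. Then every graph satisfies*
$$\operatorname{MSE}\ge3\operatorname{tr}P^{2/3}-2\operatorname{tr}P-2d\sqrt\tau-\frac{\tau^2S}{1-2\sqrt\tau}.$$

*Proof.* Put $\epsilon=\sqrt\tau$ and
$$\widetilde L=L(I+\epsilon L)^{-1}=\epsilon^{-1}\big(I-(I+\epsilon L)^{-1}\big).$$
The inverse of the M-matrix $I+\epsilon L$ is entrywise nonnegative, so $\widetilde L$ is a Laplacian. Its eigenvalues, in nondecreasing order, are $s_j=\lambda_j/(1+\epsilon\lambda_j)$. With $q_j=1-h_j$, direct calculation gives
$$s_j-q_j=q_j^2\,\frac{(1-\epsilon)(1+\lambda_j)}{1+\epsilon\lambda_j}\le\frac{q_j^2}\epsilon,\qquad0\le\frac1{1+s_j}-h_j=\frac{\epsilon q_js_j}{1+s_j}\le\epsilon. \tag{S3}$$

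Let $B=\|(I-H)x\|$. By the first inequality in (S3),
$$x^T\widetilde Lx\le\overline x^{\,T}(I-H)x+B^2/\epsilon\le\sqrt S\,B+B^2/\epsilon.$$
Let $p_1\ge\dots\ge p_d$ be the eigenvalues of $P$. We have $d\le n$, and the $j$-th largest eigenvalue of $YY^T$ is at least $p_j$. The trace of a product of two symmetric matrices is at least the sum of the products of their oppositely ordered eigenvalues. Together with (1) for $\widetilde L$, this gives
$$\sum_{j\le d}p_js_j\le\operatorname{tr}(Y^T\widetilde LY)\le\tau\,x^T\widetilde Lx\le\tau\sqrt S\,B+\epsilon B^2.$$

By the second part of (S3) and the arithmetic-geometric mean inequality,
$$h_j^2\ge(1+s_j)^{-2}-2\epsilon\ge3p_j^{2/3}-2p_j(1+s_j)-2\epsilon.$$
Summing over $j\le d$ and adding $B^2$ yields
$$\operatorname{MSE}\ge3\operatorname{tr}P^{2/3}-2\operatorname{tr}P-2d\epsilon+(1-2\epsilon)B^2-2\tau\sqrt S\,B.$$
Minimizing over $B$ proves the lemma. ∎

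**The signal.** Define
$$\delta=\Big(\frac{64\ell}{\sqrt{27}\,S}\Big)^{1/5},\qquad N=\Big\lfloor\frac1\delta\log\frac{n\delta}8\Big\rfloor.$$
Then $\delta\to0$, $N\delta\sim\ell$, and $\ell/(\sqrt{27}\,\delta)=b$, with $b$ as in Appendix D.

For $1\le j\le N$, give $m_j=\lceil e^{j\delta}\rceil$ nodes the value $ae^{-j\delta/2}$, and give another $m_j$ nodes the opposite value. All remaining nodes have value zero. There are enough nodes, since for $\delta\le1$,
$$2\sum_jm_j\le\frac{4e^{N\delta}}{1-e^{-\delta}}\le\frac{8e^{N\delta}}\delta\le n.$$
The signal has mean zero, and $\|x\|^2=2a^2(N+O(1/\delta))$. Choose $a>0$ so that $\|x\|^2=S$. Then $a^2\sim S/(2N)$.

**The embedding.** Let $L_C$ be the Laplacian of the $N$-cycle with weights $1/2$, whose eigenvalues are $1-\cos(2\pi j/N)$. Put $P_0=(I+L_C)^{-3}$, and let $z_1,\dots,z_N$ be the rows of $P_0^{1/2}$. Then $\|z_j\|\le1$. By cyclic symmetry and (S2),
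$$\beta_N:=\|z_j-z_{j+1}\|^2=\frac2N\operatorname{tr}(L_CP_0)\to2(I_2-I_3)=\frac1{\sqrt{27}}.$$

Define $Y\in\mathbb R^{n\times2N}$ as follows. A node of value $ae^{-j\delta/2}$ has row $e^{-j\delta/2}(z_j,0)$. A node of the opposite value has row $e^{-j\delta/2}(0,z_j)$. All other rows are zero. Since $m_je^{-j\delta}\ge1$, we have $Y^TY\succeq P:=P_0\oplus P_0$. By (S2),
$$3\operatorname{tr}P^{2/3}-2\operatorname{tr}P\sim2N(3I_2-2I_3)=\frac{6N}{\sqrt{27}}\sim6b.$$

Between consecutive levels of the same sign, the ratio of row distance to signal difference is at most
$$\sqrt\tau:=\frac1a\Big(1+\frac{\sqrt{\beta_N}}{1-e^{-\delta/2}}\Big).$$
Between level $N$ and the value zero, the ratio is at most $1/a\le\sqrt\tau$. The triangle inequality extends the bound to all pairs of nodes. Furthermore,
$$\tau\sim\frac{8\ell}{\sqrt{27}\,S\delta^3}=\frac{\delta^2}8\to0,\qquad\tau^2S\sim\frac{\ell}{\sqrt{27}\,\delta}=b,\qquad N\sqrt\tau=o(b).$$
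Lemma 2 gives $\operatorname{MSE}^*(x)\ge(6-1-o(1))b$. Together with Appendix D, this proves (5). For fixed $\theta$, substitute $S\sim n/\theta^2$ and $\ell\sim\frac45\log n$. ∎

## Appendix F: Proofs of Corollaries 1 and 2

Averaging $T$ observations replaces $\sigma^2$ by $\sigma^2/T$ and $\theta^2$ by $\theta^2/T$. Corollary 1 follows from the fixed-$\theta$ form of Theorem 4.

For Corollary 2, let $V$ have the columns $v_j$ for $j\in\mathcal A\setminus\{1\}$, and let $\Omega$ be the second-moment matrix of the corresponding coefficients. Since $(I-H)v_1=0$ for every graph, the averaged MSE is
$$\|(I-H)V\Omega^{1/2}\|_F^2+\sigma^2\operatorname{tr}H^2.$$
This is (2) with $X=V\Omega^{1/2}$ and noise variance $\sigma^2/k$, so Theorems 1 and 2 apply. ∎

## Appendix G: Proof of Corollary 3

We may take $\mu=0$ and $s=1/\theta$. For a fixed graph, the expected MSE is $1+\sum_{j\ge2}[s^2(1-h_j)^2+h_j^2]$. Each summand is minimized at $\lambda_j=\theta^2$. The complete graph with weights $\theta^2/n$ achieves this and gives (3).

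**Upper bound.** Almost surely the entries are distinct, and $\sum_ix_i^4\le4ns^4$ for all large $n$. After sorting, this implies $|x_i|\le s(4n/d)^{1/4}$ whenever $d\le i\le n+1-d$.

Apply Lemma 1 with $f_i=t(\min(i,n-i)/n)^{2/3}$, for which $E=O(t^2/n)$. Use the intervals $[d,2d)\cap[1,n/2]$ for $d=1,2,4,\dots$, their reflections, and a middle singleton if needed. Each satisfies
$$|J|\rho_J=O\big(d\cdot s(n/d)^{1/4}\cdot t^{-1}(n/d)^{2/3}\big)=O\big((ns/t)(d/n)^{1/12}\big).$$
Summing a geometric series gives $\operatorname{MSE}=O(t^2/n+\log n+\sqrt{ns/t})$, with an absolute implied constant. The choice $t=n^{3/5}s^{1/5}$ gives $O((ns^2)^{1/5})$ for large $n$.

**Lower bound.** Divide $[-s,s]$ into $d=\lfloor(ns^2)^{1/5}/4\rfloor$ equal intervals. Let $\phi_j$ be the symmetric tent function of height one on the $j$-th interval, so that its slopes are $\pm d/s$.

The middle half of each interval has Gaussian probability at least $0.24/d$. By Hoeffding's inequality, a union bound and the Borel–Cantelli lemma, almost surely every middle half contains at least $n/(5d)$ entries for all large $n$. Also, $S\sim ns^2$ almost surely.

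Set $Y_{ij}=\sqrt{20d/n}\,\phi_j(x_i)$. At each point at most one tent is nonzero. Hence $Y^TY\succeq I$, and the hypothesis of Lemma 2 holds with $\tau=20d^3/(ns^2)\to0$. Therefore
$$\operatorname{MSE}^*(x)\ge(1-o(1))\,d-(400+o(1))\frac{d^6}{ns^2}\ge\Big(1-\frac{400}{1024}-o(1)\Big)d,$$
which exceeds $d/2$ for large $n$. ∎
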